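\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A spatial Fibonacci manipulator]{The critical scaling ratio of a generic spatial Fibonacci manipulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a three-dimensional version of the telescopic Fibonacci manipulator of Lai, Loreti and Vellucci, in which every junction stays straight or bends in one of two planes. Let $\varphi$ be the Golden Ratio. If the scaling ratio $q$ exceeds $q_c=(2\varphi^5)^{1/3}$, the asymptotic workspace has zero volume, whatever the angles of the junction. For every $q\in(\varphi,q_c)$ outside a set of Hausdorff dimension zero, it contains a neighborhood of the origin for an open and dense set of angles. The proof rests on a general theorem on algebraic one-parameter families of reversible, non-rigid junctions with dense rotations. With the same kind of exceptions, this theorem gives interior points up to the counting bound.
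\end{abstract}

\maketitle

\section{Introduction}

This paper determines how fast the links of a discretely actuated spatial arm may shrink if, for a generic design, its tip is to reach every point near its base.

The model comes from the work of Lai, Loreti and Vellucci \cite{LLV}. Their manipulator is planar. Its $k$-th link has length either $0$ or $f_kq^{-k}$, where $(f_k)$ is the Fibonacci sequence, and each junction either stays straight or turns by an angle $\omega$. For $\omega=2\pi d/p$ they prove that the asymptotic workspace contains a neighborhood of the origin if $\varphi<q\le q(p)$, where $q(p)$ is explicit and tends to $\varphi$ as $p\to\infty$. They propose the three-dimensional case for future work, and they name as their main motivation inverse kinematics in linear time, in the spirit of \cite{EC}. The relation between discrete control and expansions in non-integer bases goes back to \cite{CP}; see \cite{LL1,LL2} for models of fingers and hands.

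Counting configurations gives a value of $q$ above which the workspace has zero volume. The difficulty is the converse, which is a question about the interior of self-similar sets with overlaps. Hochman's theorem \cite{Ho} yields full dimension up to the counting bound for typical parameters. However, even positive measure does not force a self-similar set to have interior points \cite{CJ,JX}. Interior points were obtained in \cite{HS,LV} for contractions sufficiently close to isometries. Feng and Feng \cite{FF} obtain them in $\RR^d$ for almost all translations, when the ratios are less than $1/2$ and the similarity dimension exceeds $2d$, and they conjecture that $d$ suffices. For differences of nonlinear Cantor sets the sharp condition was reached by Moreira and Yoccoz \cite{MY}, by perturbing a very large number of independent parameters. A manipulator has only a few design parameters, and we know of no earlier result giving interior points up to the counting bound along a one-parameter family in space.

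\subsection{Brief description of the main results}

Our junctions bend by the angle $\omega$ in one of two planes, which meet at an angle $\theta$. Theorem \ref{main} states that the critical ratio is
$$q_c=(2\varphi^5)^{1/3}\approx 2.8097.$$
Above $q_c$ no design is locally controllable. Below $q_c$ the locally controllable designs $(q,\omega,\theta)$ contain an open and dense set. On this set the inverse kinematic problem near the origin is solved with a number of arithmetic operations which is linear in the number of links.

Theorem \ref{rational} deals with a fixed angle $\omega=2\pi d/p$, with $p$ odd, and with generic $\theta$ and $q$. The critical ratio $Q(p)$ is again explicit, and it tends to $q_c$ as $p\to\infty$. Both results are deduced from Theorem \ref{general}, which concerns general one-parameter families of junctions.

The proof exploits the telescopic structure. A string of retracted links acts as a wrist, which performs a long product of rotations at a single point. Near a parameter where some nontrivial product is the identity, commutators provide rotations of sizes $\eps,\eps^2,\eps^3,\dots$ A wrist can therefore correct errors arising at many places much further down the arm. Most of the arm is used to generate a set of full dimension. Long wrists fill its holes by means of a few random matrices, which are costly to encode but are used many times. Short wrists make up for the links spent on the long ones.

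The use of commutators is familiar from the Solovay--Kitaev algorithm \cite{DN}, and covering by random translates goes back at least to \cite{Ro}. Our covering sets are a simple form of the recurrent sets of \cite{MY} and of the covering property behind blenders \cite{BD}. We rely on theorems of Hochman \cite{Ho}, of Bourgain and Gamburd \cite{BG} and of Jordan and Rapaport \cite{JR}, which are stated where they are used.

\subsection{Organization of the paper}
Section \ref{smodel} contains the model and the statements. In Section \ref{scontrol} we introduce covering sets and count configurations. Theorem \ref{general} is proved in Section \ref{sinterior}. In Section \ref{slocal} we pass from interior points to a neighborhood of the origin.

\tableofcontents

\section{A model for a spatial snake-like robot}\label{smodel}

Let $f_0=f_1=1$ and $f_{k+2}=f_{k+1}+f_k$. For $q>\varphi=(1+\sqrt5)/2$ set
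$$l_k:=f_kq^{-k},\qquad \lambda:=\varphi/q,$$
so that $l_k/\lambda^k$ has a positive limit. Let $e_1,e_2,e_3$ be the standard basis of $\RR^3$, let $e:=e_1$, and let $\BB(r)$ be the closed ball of radius $r$ about the origin.

A \emph{junction} is a list of rotations $A_0=I,A_1,\dots,A_m\in SO(3)$. The control $u_k\in\{0,1\}$ retracts or extends the $k$-th link, and the control $v_k\in\{0,\dots,m\}$ selects the rotation at its far end. The tip of the arm with $n$ links is
$$x_n(\mathbf u,\mathbf v)=\sum_{k=0}^{n-1}u_kl_kA_{v_0}\cdots A_{v_{k-1}}e.$$
The \emph{asymptotic workspace} $W$ is the compact set of the limits of these sums. The manipulator is \emph{locally controllable} if $W$ contains a neighborhood of the origin. As in \cite{LLV}, collisions between links are disregarded. A further junction at the base would replace $W$ by a finite union of rotated copies, and would not affect our results.

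Let $Z_\theta$ be the rotation by $\theta$ about $e$. The \emph{two-hinge junction} is given by
$$A_0=I,\qquad A_1=\text{rotation by $\omega$ about }e_3,\qquad A_2=Z_\theta A_1Z_\theta^{-1},$$
with $\omega,\theta\in(0,\pi)$. If $A_2$ is never used, one recovers the planar model.

\begin{theorem}\label{main}
Consider the two-hinge junction and let $q_c=(2\varphi^5)^{1/3}$.
\begin{enumerate}
\item If $q>q_c$, then $W$ has zero volume for all $\omega$ and $\theta$.
\item There is an open and dense set $\mathcal O\subset(\varphi,q_c)\times(0,\pi)^2$ of locally controllable designs $(q,\omega,\theta)$. For every $q\in(\varphi,q_c)$ outside a set of Hausdorff dimension zero, the section of $\mathcal O$ at $q$ is dense in $(0,\pi)^2$.
\item For every design in $\mathcal O$ there are $r,C>0$ such that, given $x\in\BB(r)$ and $n\ge1$, controls with $|x-x_n(\mathbf u,\mathbf v)|\le C\lambda^n$ can be found with at most $Cn$ arithmetic operations and comparisons of real numbers.
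\end{enumerate}
\end{theorem}

\begin{theorem}\label{rational}
Consider the two-hinge junction with $\omega=2\pi d/p\in(0,\pi)$, where $p\ge3$ is odd and coprime to $d$. Set $Q(p):=\varphi z_p^{-1/3}$, where $z_p$ is the least positive root of
$$1-6z+4z^2+3z^p-2z^{p+1}.$$
If $q>Q(p)$, then $W$ has zero volume for every $\theta$. For every $q\in(\varphi,Q(p))$ outside a set of Hausdorff dimension zero, the manipulator is locally controllable for an open and dense set of $\theta$.
\end{theorem}

For instance $Q(3)\approx2.789$, while the planar sufficient condition of \cite{LLV} is $q\le q(3)\approx1.938$. The proofs of both theorems are postponed to Section \ref{sproofs}.

We now turn to general junctions. The \emph{shape} of a configuration with $n$ links is the sequence $(u_kA_{v_0}\cdots A_{v_{k-1}}e)_{0\le k<n}$. Let $s_n$ be the number of shapes. Choosing one configuration for each shape and concatenating, we see that $s_{n+n'}\ge s_ns_{n'}$. Hence the \emph{growth rate}
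$$\gamma:=\lim_n s_n^{1/n}=\sup_n s_n^{1/n}$$
exists.

\begin{definition}
Let $A_0=I,A_1,\dots,A_m$ be functions from $\RR/2\pi\ZZ$ to $SO(3)$ whose entries are trigonometric polynomials with algebraic coefficients, and let $\Gamma$ be the group of functions which they generate. This family of junctions is \emph{admissible} if
\begin{itemize}
\item[(A1)] (reversibility) each $A_v^{-1}$ is a product of the functions $A_0,\dots,A_m$;
\item[(A2)] (density) the $A_v(\theta)$ generate a dense subgroup of $SO(3)$ for all but finitely many $\theta$;
\item[(A3)] (non-rigidity) some element of $\Gamma$ has nonconstant trace.
\end{itemize}
An angle $\theta_0$ is \emph{resonant} if $g(\theta_0)=I$ for some $g\in\Gamma\setminus\{1\}$.
\end{definition}

For a family, $s_n$ and $\gamma$ are defined by regarding shapes as functions of $\theta$. The number $s_n(\theta)$ of shapes at a given angle is at most $s_n$, with equality for all but finitely many $\theta$.

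\begin{remark}\label{resonant}
If $\theta_0$ is resonant, then $\exp(i\theta_0)$ is a root of a nonzero polynomial with algebraic coefficients. Thus the resonant angles are countable, and the $A_v(\theta_0)$ have algebraic entries. Resonant angles are also dense. Indeed, an element $h$ with nonconstant trace has infinite order in $\Gamma$, and every interval contains an angle at which $h(\theta)$ has finite order.
\end{remark}

\begin{theorem}\label{general}
Consider an admissible family with growth rate $\gamma$.
\begin{enumerate}
\item If $q>\varphi\gamma^{1/3}$, then $W$ has zero volume for every $\theta$.
\item For every $q\in(\varphi,\varphi\gamma^{1/3})$ outside a set of Hausdorff dimension zero, all but finitely many resonant angles $\theta_0$ have the following property: for every $\theta\ne\theta_0$ sufficiently close to $\theta_0$, the set $W$ is the closure of its interior. In particular this holds for an open and dense set of $\theta$.
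\end{enumerate}
\end{theorem}

\section{The control system underlying the model}\label{scontrol}

\subsection{Covering sets and inverse kinematics}
A \emph{letter} is a pair of controls $(u,v)$, and $(0,0)$ is the \emph{blank}. Set $G_{(u,v)}(x):=ue+\lambda A_vx$. To a word $w=(u_k,v_k)_{0\le k<n}$ we associate its rotation $A_w:=A_{v_0}\cdots A_{v_{n-1}}$ and the composition
$$G_w(x)=\sum_{k<n}u_k\lambda^kA_{v_0}\cdots A_{v_{k-1}}e+\lambda^nA_wx.$$
We call $G_w(0)$ the \emph{endpoint} of $w$.

\begin{definition}
A \emph{covering set} is a nonempty finite union of open balls $U$ such that $\overline U\subset\bigcup_wG_w(U)$, where $w$ runs over the nonempty words.
\end{definition}

\begin{lemma}\label{robust}
A covering set $U$ remains a covering set under small changes of $q$ and of the $A_v$. If there is one, then $W$ is the closure of its interior. If moreover $0\in U$, then the manipulator is locally controllable and the conclusion of Theorem \ref{main}(3) holds.
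\end{lemma}

\begin{proof}
By compactness, $\overline U$ is covered by finitely many closed balls, each of which is mapped into $U$ by some $G_w^{-1}$. These inclusions survive small changes of the finitely many maps involved, which proves the first claim.

Let $G_w^{(n)}$ be obtained from $G_w$ by replacing each power $\lambda^k$ with $l_{n+k}/l_n$. It tends to $G_w$, so the inclusions hold for $G_w^{(n)}$ when $n$ is large. Suppose that $n$ is large, that $n$ letters have been chosen, and that
$$x=x_n+l_nA_{v_0}\cdots A_{v_{n-1}}y\quad\text{with }y\in U.$$
Find a word $w$ in our finite list with $y':=(G_w^{(n)})^{-1}(y)\in U$, and append it. The same relation then holds for the longer arm, with $y'$ in place of $y$. Iterating, we obtain controls with limit $x$.

Thus $x_n+l_nA_{v_0}\cdots A_{v_{n-1}}U\subset W$ for all controls and all large $n$, and the interior of $W$ is dense in $W$. Starting with blanks gives $l_nU\subset W$. Each step takes a bounded number of operations, and the links beyond the $n$-th have total length $O(\lambda^n)$.
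\end{proof}

\subsection{Explicit computation of the growth rate}

\begin{lemma}\label{upper}
If a junction has growth rate $\gamma$ and $q>\varphi\gamma^{1/3}$, then $W$ has zero volume.
\end{lemma}
\begin{proof}
The set $W$ is covered by $s_n\le\gamma^n$ balls of radius $O(\lambda^n)$, and $\gamma\lambda^3<1$.
\end{proof}

Let $b_n$ be the number of distinct products of $n$ of the $A_v$, and let $b(z)=\sum_{n\ge0}b_nz^n$. A shape is determined by the positions $k_1<k_2<\cdots$ of the extended links, together with the rotations accumulated before the first one and between consecutive ones. For given positions there are $b_{k_1}b_{k_2-k_1}\cdots$ choices of these rotations. Hence, coefficient by coefficient,
\begin{equation}\label{gf}
\sum_{n\ge0}s_nz^n\le\frac1{1-z}\Big(1+\frac{zb(z)}{2-b(z)}\Big).
\end{equation}
Equality holds if $g\mapsto ge$ is injective on the set of all products. In that case $1/\gamma$ is the positive solution of $b(z)=2$. The same reasoning applies to families.

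\begin{proposition}\label{growth}
Every two-hinge junction has growth rate at most $3+\sqrt5=2\varphi^2$. For $\omega$ as in Theorem \ref{rational}, the two-hinge junctions form an admissible family in $\theta$, with growth rate $1/z_p$. Moreover $Q(p)\to q_c$ as $p\to\infty$.
\end{proposition}

\begin{proof}
One always has $b(z)\le b_\infty(z):=1/((1-z)(1-2z))$ coefficientwise, and $b_\infty(z)=2$ at $z=1/(3+\sqrt5)$. This gives the first claim.

Let now $\omega=2\pi d/p$. Condition (A1) follows from $A_1^p=A_2^p=I$. Condition (A3) holds because $A_1A_2$ equals $I$ at $\theta=\pi$ but not at $\theta=0$. A proper closed subgroup of $SO(3)$ containing rotations of order at least $3$ about two different axes is the rotation group of a regular polyhedron. This leaves finitely many possible angles between the axes, and (A2) follows.

Let $g$ be an alternating product of $n\ge1$ powers of $A_1$ and $A_2$, with exponents $k_1,\dots,k_n\in\{1,\dots,p-1\}$. We claim that $ge\not\equiv e$. This is clear for $n=1$. In general
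$$e^Tge=e^TA_1^{k_1}Z_\theta^{\pm1}A_1^{k_2}Z_\theta^{\mp1}\cdots A_1^{k_n}e .$$
With $y=(e_2-ie_3)/\sqrt2$, the coefficient of $\exp(i\theta)$ is $y\bar y^T$ in $Z_\theta$ and $\bar yy^T$ in $Z_\theta^{-1}$. So for $n\ge2$ the coefficient of $\exp(i(n-1)\theta)$ in $e^Tge$ is
$$-\frac12\sin(k_1\omega)\sin(k_n\omega)\prod_{1<j<n}\frac{\cos(k_j\omega)-1}2 .$$
It is nonzero because $p$ is odd, and the claim follows.

Therefore $\Gamma$ is the free product of two cyclic groups of order $p$, and equality holds in \eqref{gf}. The shortest expression of $g$ has $k_1+\dots+k_n$ factors. With $\zeta=z+\dots+z^{p-1}$ we get
$$b(z)=\frac1{1-z}\cdot\frac{1+\zeta}{1-\zeta}=\frac{1-z^p}{(1-z)(1-2z+z^p)},$$
and $b(z)=2$ is the equation defining $z_p$. Finally $b$ increases to $b_\infty$ as $p\to\infty$, and $\varphi(2\varphi^2)^{1/3}=q_c$.
\end{proof}

\begin{example}
Consider the junction consisting of $I$ and of the rotations by $\pm\theta$ about $e_2$ and $e_3$. As above, this family is admissible, and every rational multiple of $\pi$ is resonant. The group $\Gamma$ is free of rank two \cite{Sw}. If $ge\equiv e$, then $g$ commutes with the half turn about $e$. Conjugation by this half turn inverts both generators, so $g=1$. Here $b_n=2\cdot3^n-1$, and Theorem \ref{general} applies with $\gamma=(9+\sqrt{57})/2$.
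\end{example}

\section{Interior points near a resonant angle}\label{sinterior}

In this section the admissible family is fixed.

\subsection{Some basic facts about dimension and rotations}\label{sfacts}
We use the following case of \cite[Theorem 1.10]{Ho}.

\smallskip
\noindent(H) \emph{Let a finite system of contracting similarities of $\RR^d$ depend real-analytically on a parameter in a compact interval. Suppose that the linear parts act irreducibly, and that the points coded by two distinct infinite sequences never coincide identically in the parameter. Then, outside a set of parameters of Hausdorff dimension zero, the system is exponentially separated and the Hausdorff dimension of its attractor is the minimum of $d$ and the similarity dimension.}
\smallskip

Exponential separation means that, for some $c>0$ and infinitely many $n$, the compositions given by distinct words of length $n$ are at distance at least $c^n$.

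Take a resonant angle, and a finite set of words of the same length whose shapes at this angle are distinct and whose rotations act irreducibly. Distinct infinite concatenations of these words code distinct power series in $\lambda$. So (H) applies to the maps $G_w$, with $\lambda$ as the parameter. Let $\mathcal E\subset(0,1)$ be the union of the exceptional sets over the countably many choices. It has Hausdorff dimension zero.

From now on we fix $\lambda\notin\mathcal E$ with $\gamma\lambda^3>1$. Choose integers $n_0\ge1$ and $r_0\ge2$ with
\begin{equation}\label{slack}
s_{n_0}^{\,r_0-1}\lambda^{3r_0n_0}>1 .
\end{equation}
We also fix a resonant angle $\theta_0$ at which the rotations generate a dense group and $s_{n_0}(\theta_0)=s_{n_0}$. This excludes finitely many angles. \emph{The constants $C,C_1,C_2,C_3$ depend only on the data fixed so far}, and $C$ may change from line to line.

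For $g\in\Gamma$ write $\bar g:=g(\theta_0)$, and let $|g|$ be the least number of factors $A_v$ with product $g$. By (A1) it is finite, and $|g^{-1}|\le C|g|$. Since $A_0=I$, any $n\ge|g|$ consecutive controls $v_k$ can be made to spell $g$.

Bourgain and Gamburd \cite{BG} proved that finitely many elements of $SU(2)$ with algebraic entries which generate a dense subgroup have a spectral gap. Consequently the operator averaging over the $\bar A_v^{\pm1}$ has norm $\varrho<1$ on the functions of mean zero in $L^2(SO(3))$. Testing its $k$-th power on the indicator functions of two balls of Haar measure $\mu$, we find a product of $k$ such rotations which moves one ball so that it meets the other, as soon as $\varrho^k<\mu$. As in \cite{HRC}, this gives:

\smallskip
\noindent(BG) \emph{For all $R\in SO(3)$ and $n\ge1$ there is $h\in\Gamma$ with $|h|\le Cn$ and $\|\bar h-R\|\le\lambda^n$.}

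\subsection{Small rotations and relays}
Choose $g_*\ne1$ with $\bar g_*=I$, and let $\nu\ge1$ be the order of vanishing of $g_*-I$ at $\theta_0$. For $j\ge1$ consider the normal subgroup
$$\Gamma_j:=\{g\in\Gamma\mid g(\theta_0+\eps)=I+O(\eps^{j\nu})\}.$$
For $g\in\Gamma_j$ the coefficient of $\eps^{j\nu}$ is antisymmetric, so it is the cross product with a vector $\alpha_j(g)$. The map $\alpha_j:\Gamma_j\to\RR^3$ is a homomorphism, and
\begin{equation}\label{conj}
\alpha_j(hgh^{-1})=\bar h\,\alpha_j(g)\qquad(h\in\Gamma).
\end{equation}
Every $g\in\Gamma$ is a trigonometric polynomial of degree at most $C|g|$ and of norm $1$. Bernstein's inequality therefore bounds its derivatives:
\begin{equation}\label{bern}
\|g^{(k)}(\theta)\|\le(C|g|)^k\qquad(k\ge1).
\end{equation}

In the next lemma it is essential that $C_1$ does not depend on $j$.

\begin{lemma}\label{amplitude}
There is a positive integer $C_1$ with the following property. Given $j\ge1$ and $\rho>0$, for all sufficiently large $n$ and every $\xi\in\BB(\rho)$ there is $g\in\Gamma_j$ with $|g|\le C_1n$ and $|\alpha_j(g)-\xi|\le\lambda^n$.
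\end{lemma}

\begin{proof}
If $g\in\Gamma_j$ and $g'\in\Gamma_1$, the identity
$$gg'g^{-1}g'^{-1}-I=\big((g-I)(g'-I)-(g'-I)(g-I)\big)g^{-1}g'^{-1}$$
shows that the commutator lies in $\Gamma_{j+1}$, and that $\alpha_{j+1}$ maps it to $\alpha_j(g)\times\alpha_1(g')$. Taking for $g'$ a suitable conjugate of $g_*$, we see by induction that no $\alpha_j$ vanishes identically.

Passing to a power, fix $g_j\in\Gamma_j$ such that $\eta:=\alpha_j(g_j)$ has norm at least $\rho$. Then $\xi=R\eta+R'\eta$ for some rotations $R,R'$. Approximate them within $\lambda^{2n}$ by $\bar h,\bar h'$ as in (BG), and set $g=hg_jh^{-1}h'g_jh'^{-1}$. The error is at most $2|\eta|\lambda^{2n}$, and $|g|\le Cn+2|g_j|$. The claim follows for large $n$.
\end{proof}

\begin{lemma}\label{relay}
There is a positive integer $C_2$ with the following property. Let $\Lambda_1,\dots,\Lambda_M$ be $3\times3$ matrices of norm at most $1$, and let $n,\beta,H$ be positive integers with $H\ge C_2(Mn+\beta)$. Call $X=(X_i)\in\Gamma_1^M$ a \emph{content} if $\sum_i|X_i|\le\beta$. To each content one can assign a word $w(X)$ of length $2H$ such that, for every $\theta$,
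$$G_{w(X)}(x)=\lambda^H\Psi(X)+\lambda^{2H}x$$
for some vector $\Psi(X)$ depending on $\theta$. Moreover, there are matrices $\tilde\Lambda_i$ with $\|\tilde\Lambda_i-\Lambda_i\|\le\lambda^n$ such that, if $X$ and $X'=(X_ig_i)$ are contents and all $g_i\in\Gamma_j$, then at $\theta=\theta_0+\eps$
\begin{equation}\label{effect}
\Big|\Psi(X')-\Psi(X)-\eps^{j\nu}\sum_i\tilde\Lambda_i\alpha_j(g_i)\Big|\le\lambda^{-H}(CH|\eps|)^{j\nu+1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_c$ be the half turn about $e_c$, so that $I+\Pi_c=2e_ce_c^T$. If $|z|\le1$, then $ze_c^T=(R+R')(I+\Pi_c)$ for any rotations with $Re_c+R'e_c=z/2$. Hence a matrix of norm at most $1$ is a sum of twelve rotations, and a matrix $\Lambda$ of bounded norm is a sum of boundedly many. By (BG), for each $k\ge1$ there are boundedly many $h_s\in\Gamma$, with $|h_s|\le Ck$, such that $\Lambda':=\sum_s\bar h_s$ is within $\lambda^k$ of $\Lambda$. For $Y\in\Gamma_1$ set
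$$\Theta_{\Lambda,k}(Y):=\prod_sh_sYh_s^{-1},\qquad\text{so that }|\Theta_{\Lambda,k}(Y)|\le C(k+|Y|).$$
By \eqref{conj}, conjugation by an element of $\Gamma_1$ does not change $\alpha_j$. Therefore, for $g\in\Gamma_j$,
\begin{equation}\label{template}
\Theta_{\Lambda,k}(Yg)=\Theta_{\Lambda,k}(Y)\,g'\quad\text{with }g'\in\Gamma_j,\ \ \alpha_j(g')=\Lambda'\alpha_j(g).
\end{equation}

By density, some generator $A$ satisfies $y:=\bar Ae\ne\pm e$. Since $e^\perp+y^\perp=\RR^3$, we may fix matrices $S_1,S_2$ with
$$(S_1z)\times e+(S_2z)\times y=z\qquad(z\in\RR^3).$$
Let $k$ exceed $n$ by a large constant, and set
$$Y:=\prod_i\Theta_{\Lambda_i,k}(X_i),\qquad Y_2:=\Theta_{S_2,k}(Y).$$
Choose an integer $d\le C(Mn+\beta)$ such that $d\ge k$ and $d\ge|Y_2A|$ for every content. Then set
$$Y_1:=\Theta_{\lambda^dS_1,\,d+k}(Y).$$
All these elements have length at most $C(Mn+\beta)$. So, if $C_2$ is large, we can let the first $H-d$ controls $v$ spell $Y_1$, the next $d$ spell $Y_2A$, and the last $H$ spell $(Y_1Y_2A)^{-1}$. We extend only the links of index $H-d$ and $H$. This defines $w(X)$. Its rotation is $I$, and
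$$\Psi(X)=\lambda^{-d}Y_1e+Y_1Y_2Ae .$$

Now replace $X$ by $X'$, and put $z=\sum_i\Lambda_i'\alpha_j(g_i)$. By \eqref{template}, $Y_1$ and $Y_1Y_2$ are multiplied on the right by elements $g',g''\in\Gamma_j$, of length at most $CH$, with
$$\alpha_j(g')=\lambda^dS_1'z,\qquad\alpha_j(g'')=\lambda^dS_1'z+S_2'z .$$
Here $\Lambda_i',S_1',S_2'$ are fixed matrices within $\lambda^k$ of $\Lambda_i,S_1,S_2$. In
$$\Psi(X')-\Psi(X)=\lambda^{-d}Y_1(g'-I)e+Y_1Y_2(g''-I)Ae$$
the coefficient of $\eps^{j\nu}$ is thus $(S_1'z)\times e+(\lambda^dS_1'z+S_2'z)\times y$. As a linear function of $z$, this is within $C\lambda^k$ of the identity. Its composition with $\Lambda_i'$ is the required $\tilde\Lambda_i$. The bound \eqref{effect} follows from Taylor's formula and \eqref{bern}.
\end{proof}

We call such a word a \emph{relay}. It is \emph{empty} if all $X_i=1$. Passing from $X$ to $X'$ is called \emph{sending a message on line $j$}. When a relay is part of a longer word, a message changes the endpoint but not the orientation of anything outside the relay.

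\subsection{Filling the holes of a set of almost full dimension}

\begin{lemma}\label{holes}
Let $0<\kappa<1/10$, $M=\lceil7/\kappa\rceil$ and $D\ge1$. Let $\Lambda_1,\dots,\Lambda_M$ be independent random $3\times3$ matrices, with zero third column and with the other entries independent and uniform in $[0,1/3]$. Let $E\subset\BB(D)$ be $\delta$-separated, with at least $\delta^{\kappa-3}$ points. Let $\Xi$ be a finite set such that every point of $\BB(2D+4)$ is within $\delta^{3\kappa}$ of $\Xi$. Then, with probability $1-O(\delta)$, for all $x\in\BB(D)$ and $F\in SO(3)$ there are $i\le M$, $\xi,\xi'\in\Xi$ and $y\in E$ with
$$|x-\xi-\Lambda_i\xi'-Fy|\le\delta .$$
The implied constant depends only on $\kappa$ and $D$.
\end{lemma}

\begin{proof}
Note that $\|\Lambda_i\|\le1$. We may assume that $\delta$ is small. Set $r=\delta^{3\kappa}$ and $n=\lceil\delta^{-2\kappa}\rceil$, and first fix $x$ and $F$.

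The $\delta/2$-neighborhood of $FE$ has volume at least a constant times $\delta^\kappa$. Hence its intersection $E_0$ with some ball of radius $r$, centered at a point $y_0\in\BB(D+1)$, has volume $\mu(4r)^3$ with $1/\mu=O(\delta^{-\kappa})$. Consider the cubes of a grid of side $4r$ which meet $x+\BB(2)$. For a cube with center $z$ choose $\xi\in\Xi$ within $r$ of $z-y_0$, so that $E_0+\xi$ lies in that cube. The union $E_1$ of these translates has density exactly $\mu$ in each of the cubes.

For $1\le k\le n$ choose $\xi_k\in\Xi$ within $r$ of $(1,k/n,0)$. Then $|\Lambda_1\xi_k|<2$. Let $\mathcal A_k$ be the event $x-\Lambda_1\xi_k\in E_1$. For $k\ne k'$, the pair $(\Lambda_1\xi_k,\Lambda_1\xi_{k'})$ is uniformly distributed on a product of three parallelograms, one for each row of $\Lambda_1$. They have bounded perimeter and area at least $1/(18n)$. The cubes of the product grid which meet the boundary of this region therefore have relative volume $O(nr)=O(\delta^\kappa)$. It follows that
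$$\Pr(\mathcal A_k)=\mu(1+O(\delta^\kappa)),\qquad\Pr(\mathcal A_k\cap\mathcal A_{k'})=\mu^2(1+O(\delta^\kappa)).$$
By Chebyshev's inequality, the probability that no $\mathcal A_k$ occurs is $O(1/(n\mu)+\delta^\kappa)=O(\delta^\kappa)$.

By independence of the $M$ matrices, the required inequality holds for $(x,F)$, with $\delta/2$ in place of $\delta$, except with probability $O(\delta^7)$. It remains to take a union bound over a $\delta/4$-net of $\BB(D)$ and a $\delta/(4D)$-net of $SO(3)$, which give $O(\delta^{-6})$ pairs.
\end{proof}

\subsection{Construction of a covering set}

\begin{proposition}\label{cover}
For every sufficiently small $\eps\ne0$ there is a covering set at $\theta=\theta_0+\eps$.
\end{proposition}

\begin{proof}
\emph{Step 1: constants.} Define, in this order,
\begin{gather*}
C_3=2C_2(1+C_1),\qquad P=2r_0C_3,\qquad\kappa=\frac1{32(P+1)C_1C_2},\qquad M=\lceil7/\kappa\rceil,\\
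K=4C_2(M+1),\qquad B=2K(P+1),\qquad J=1+\nu B .
\end{gather*}
Next choose a multiple $\sigma$ of $n_0$ so large that $4\lambda^\sigma\le1$, that $2^\sigma\ge m$, and that Lemma \ref{amplitude} applies with $n=2\sigma$, $\rho=\lambda^{-JB}$ and every $j\le B$. Put
$$L=P\sigma,\qquad D=2\lambda^{-2L}/(1-\lambda).$$
None of these numbers depends on $\eps$. Define the integer $\ell$ and the numbers $N,t,\delta$ by
$$\eps^\nu=t\lambda^N,\qquad N=J\ell,\qquad\lambda^J<|t|\le1,\qquad\delta=\lambda^\ell .$$
Then $|\eps|\le\delta^B$, and $\ell\to\infty$ as $\eps\to0$. All estimates below are for large $\ell$.

\smallskip
\emph{Step 2: short relays and cells.} A \emph{short relay} is given by Lemma \ref{relay} with the single matrix $I$ and with $n=2\sigma$, $\beta=2C_1\sigma$, $H=C_3\sigma$.

For each shape at $\theta_0$ of length $L-2C_3\sigma=2(r_0-1)C_3\sigma$, choose one word having that shape. The last control $v$ does not affect the shape, and there are at least $m$ straight shapes. So we may arrange that each of $A_1,\dots,A_m$ is the rotation of a chosen word. A \emph{cell} is a short relay followed by a chosen word. It has length $L$.

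At $\theta_0$ the cells with empty relay have distinct shapes, and their rotations act irreducibly. By \eqref{slack} and supermultiplicativity there are more than $\lambda^{-3L}$ of them. Since $\lambda\notin\mathcal E$, their attractor has dimension $3$.

Put $n_1=\lfloor\ell/L\rfloor-1$. For $0\le a<P$, a \emph{block of phase $a$} is a word of length $\ell$ made of $a\sigma$ blanks, then $n_1$ cells, then blanks. The attractor lies within $O(\lambda^{n_1L})$ of the endpoints of the strings of $n_1$ cells with empty relays. These endpoints therefore contain a $\lambda^{n_1L}$-separated set with at least $\lambda^{-(3-\kappa/2)n_1L}$ points. Hence the endpoints at $\theta_0$ of the blocks of phase $a$ with empty relays contain a $\delta$-separated set $E_a\subset\BB(D)$ with at least $\delta^{\kappa-3}$ points.

\smallskip
\emph{Step 3: long relays.} For $1\le j\le B$ set
$$\Xi_j:=\{t^j\alpha_j(g)\mid g\in\Gamma_j,\ |g|\le4C_1\kappa\ell\}\cap\BB(2D+5).$$
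Apply Lemma \ref{amplitude} with $\rho=(2D+4)\lambda^{-JB}$ and $n=\lceil3\kappa\ell\rceil$. It shows that every point of $\BB(2D+4)$ is within $\delta^{3\kappa}$ of $\Xi_j$. The number of pairs $(E_a,\Xi_j)$ does not depend on $\ell$, so we can fix matrices $\Lambda_1,\dots,\Lambda_M$ which satisfy the conclusion of Lemma \ref{holes} for all of them.

A \emph{long relay} is given by Lemma \ref{relay} with the $M+1$ matrices $I,\Lambda_1,\dots,\Lambda_M$ and with $n=2\ell$, $\beta=2(M+1)\ell$, $H=K\ell$. Its messages will consist of at most two nontrivial elements, each of length at most $4C_1\kappa\ell$. Since $8BC_1\kappa\ell=\beta$, it has room for one message on each of the lines $1,\dots,B$.

\smallskip
\emph{Step 4: the layout.} Divide the positions $0,1,2,\dots$ into \emph{periods} of length $T=B\ell$, and each period into \emph{slots} of length $\ell$, numbered from $0$ to $B-1$. The first $2K$ slots of a period hold one long relay. Label the other $2KP$ slots, in the same way in every period, by the pairs $(s,a)$ with $0\le s<2K$ and $0\le a<P$. The slot labeled $(s,a)$ holds a block of phase $a$.

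Suppose that a relay occupies the positions from $k'-H$ to $k'+H-1$. We say that its line $j$ is \emph{addressed} to the position $k=k'+jN$. Let $F$ be the rotation of the word preceding the relay. By \eqref{effect}, a message on line $j\le B$ moves the endpoint of the whole word by
\begin{equation}\label{move}
\lambda^kF\Big(\sum_i\tilde\Lambda_i\,t^j\alpha_j(g_i)+\eta\Big),\qquad|\eta|\le\delta^{-K}(CK\ell)^{B\nu+1}|\eps|\le\delta^2 .
\end{equation}

Since $N\equiv\ell\pmod T$, line $j$ advances the slot number by $j$ modulo $B$ and preserves the offset within the slot. A long relay uses all the lines $1,\dots,B$. A short relay in the slot labeled $(s,a)$ uses only the line $j\le B$ which leads to slot number $s$. The centers $k'$ of the short relays in that slot have offsets $(C_3+a+iP)\sigma$, with $0\le i<n_1$. Consequently, if a slot starts at a position $k\ge BN$, then:
\begin{itemize}
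\item[(a)] exactly one line of a long relay is addressed to $k$;
\item[(b)] if the slot is one of the first $2K$ of its period, exactly one line of a short relay is addressed to each position $k+(C_3+c)\sigma$ with $0\le c<n_1P$.
\end{itemize}

Put $k_0=BN=JT$. A \emph{history} is a word of length $k_0$ with this layout, whose relays are obtained from empty ones by sending at most one message on each line addressed to a position less than $k_0$, and none on the other lines. The set of histories is finite and nonempty. Define
$$U:=\bigcup_{h\text{ history}}G_h(\operatorname{int}\BB(D)).$$

\smallskip
\emph{Step 5: one period of steering.} Let $x\in\overline U$, so that $|x-G_h(0)|\le D\lambda^{k_0}$ for some history $h$. We extend $h$ by one period, and we use the lines addressed to this period. Since $N>T$, they belong to relays of $h$, and they have not been used yet. By the \emph{error} we mean $x$ minus the endpoint of the current word. We go through the slots in order, and we show that after the slot starting at $k$ the error has norm less than $D\lambda^{k+\ell}$.

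First append an empty long relay. This moves the endpoint by at most $2\lambda^{k_0}$. Thus on entering any of the first $2K$ slots, starting at $k$, the error has norm at most $(D+2)\lambda^k$. On the line $j$ given by (a), send through the matrix $I$ a point of $\Xi_j$ which is within $\delta^{3\kappa}$ of $\lambda^{-k}F^{-1}$ times the error. By \eqref{move}, the norm of the error becomes at most
$$\lambda^k(\delta^{3\kappa}+O(\delta^2))\le\lambda^{k+C_3\sigma}.$$
Now use the lines in (b) in increasing order of address. Suppose that the line $j$ is addressed to $k^*$ and that the error has norm at most $\lambda^{k^*}$. Write the error as $\lambda^{k^*}F\xi$, with $F$ as in \eqref{move}. By the choice of $\sigma$ there is $g\in\Gamma_j$ with $|g|\le2C_1\sigma$ and $|t^j\alpha_j(g)-\xi|\le\lambda^{2\sigma}$. After this message the norm of the error is at most
$$\lambda^{k^*}(\lambda^{2\sigma}+2\lambda^{2\sigma}+\delta^2)\le\lambda^{k^*+\sigma},$$
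and we can proceed to the next line. At the end it is at most $\lambda^{k+n_1L}\le\lambda^{k+\ell-2L}<D\lambda^{k+\ell}$.

Consider next a slot labeled $(s,a)$ and starting at $k$. The current word has length $k$; let $F'$ be its rotation. Let $j$ be the line given by (a), and write the error as $\lambda^kFx'$, with $F$ as in \eqref{move} and $x'\in\BB(D)$. By Step 3 there are $i\le M$, $\xi,\xi'\in\Xi_j$ and $y\in E_a$ with
$$|x'-\xi-\Lambda_i\xi'-F^{-1}F'y|\le\delta .$$
Send on line $j$ the message carrying $\xi$ through $I$ and $\xi'$ through $\Lambda_i$. Then append a block of phase $a$, with empty relays, whose endpoint at $\theta_0$ is $y$. Its endpoint at $\theta_0+\eps$ is $y+O(|\eps|)$. The norm of the error is now at most $\lambda^k(\delta+O(\delta^2))<D\lambda^{k+\ell}$.

At the end of the period we have a word $wh'$, where $w$ has length $T$ and $h'$ has length $k_0$. Only lines addressed to positions less than $k_0+T$ have been used, each at most once. By periodicity of the layout, $h'$ is a history. The error has norm less than $D\lambda^{k_0+T}$, so
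$$x\in G_wG_{h'}(\operatorname{int}\BB(D))\subset G_w(U).$$
Hence $U$ is a covering set.
\end{proof}

\subsubsection{Proof of Theorem \ref{general}}
The first part follows from Lemma \ref{upper}, because $s_n(\theta)\le s_n$. The second follows from Proposition \ref{cover}, Lemma \ref{robust} and Remark \ref{resonant}. \qed

\section{Local controllability via expansions in non-integer bases}\label{slocal}

Retracted links allow us to rotate an interior point about the origin. To obtain a neighborhood of the origin we therefore need interior points at every small distance from it. We look for them among the straight configurations.

\subsection{Points with more than one expansion}
Let $\lambda>1/2$ and $I_\lambda=[0,1/(1-\lambda)]$. An \emph{expansion} of $\tau\in I_\lambda$ is a sequence $(u_k)_{k\ge0}$ of digits $0,1$ with $\tau=\sum_ku_k\lambda^k$. Every point of $I_\lambda$ has one, and both first digits are possible exactly when $\tau\in\Sigma:=[1,\lambda/(1-\lambda)]$.

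We only need $\lambda>0.575$, where the unique expansions are well known, see \cite{GS}. If a unique expansion began with $011$, its value would be less than $1$ and greater than $\lambda+\lambda^3/(1-\lambda)>1$, which is absurd. Tails of unique expansions are unique, so $011$ never occurs, and by symmetry neither does $100$. Thus every unique expansion is one of
\begin{equation}\label{unique}
0^\infty,\qquad1^\infty,\qquad0^k(10)^\infty,\qquad1^k(01)^\infty .
\end{equation}

Call $\lambda$ \emph{typical} if it is transcendental and the system $\{\tau\mapsto\lambda\tau,\ \tau\mapsto1+\lambda\tau\}$ is exponentially separated. By (H), the other values form a set of Hausdorff dimension zero. We use the following case of the main theorem of \cite{JR}.

\smallskip
\noindent(JR) \emph{If this system is exponentially separated, then the image in $I_\lambda$ of an ergodic shift-invariant probability measure of entropy $h$ has dimension $\min\{1,h/\log(1/\lambda)\}$.}
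\smallskip

The next lemma is related to the universal expansions studied in \cite{Si}.

\begin{lemma}\label{line}
Let $\lambda\in(0.575,1)$ be typical. Let $V$ be a nonempty relatively open subset of $I_\lambda$ with $\lambda V\cup(1+\lambda V)\subset V$. Then $V$ contains every point with more than one expansion.
\end{lemma}

\begin{proof}
We first show that the points of $\Sigma$ have exponentially many expansions. Since $\lambda$ is transcendental, a point has at most one eventually periodic expansion. By \eqref{unique}, an expansion which is not eventually periodic has infinitely many tails with value in $\Sigma$. So every $\tau\in\Sigma$ has infinitely many expansions, and in particular two which are not eventually periodic.

The endpoints of $\Sigma$ have the expansions $10^\infty$ and $01^\infty$, and hence no purely periodic one. So the tails of an expansion take each of these two values at most once. It follows that there are two words, neither a prefix of the other, which begin expansions of $\tau$ with remainder in the interior of $\Sigma$. The same words work for all nearby points, and by compactness their lengths can be bounded by some $n_*$. Iterating, the expansions of any $\tau\in\Sigma$ have at least $2^{\lfloor n/n_*\rfloor}$ different prefixes of length $n$.

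Let $\mathcal Z=I_\lambda\setminus V$, and suppose that $\mathcal Z$ contains a point with several expansions. The set $\Omega$ of all expansions of points of $\mathcal Z$ is closed and shift-invariant, so $\mathcal Z\cap\Sigma\ne\emptyset$. Every subinterval of $I_\lambda$ contains an interval of $V$ of comparable length, namely an image of a fixed one. Hence $\dim_H\mathcal Z<1$. Applying (JR) to an ergodic measure of maximal entropy on $\Omega$, we get
$$h_{\rm top}(\Omega)\le\dim_H\mathcal Z\cdot\log(1/\lambda).$$
On the other hand, apart from a countable set, $\mathcal Z$ is covered by countably many similar copies of $\mathcal Z\cap\Sigma$. These two sets therefore have the same Hausdorff dimension. Points at distance greater than $\lambda^n/(1-\lambda)$ have no prefix of length $n$ in common. Counting prefixes over a maximal separated subset of $\mathcal Z\cap\Sigma$ gives
$$h_{\rm top}(\Omega)\ge\frac{\log2}{n_*}+\dim_H\mathcal Z\cdot\log(1/\lambda),$$
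a contradiction.
\end{proof}

\subsection{A covering set around the origin}

\begin{proposition}\label{origin}
Let $\lambda\in(0.575,1)$ be typical. Consider a two-hinge junction which generates a dense subgroup of $SO(3)$, with $\omega$ a rational multiple of $\pi$. If there is a covering set, then there is one which contains the origin.
\end{proposition}

\begin{proof}
Let $U$ be a covering set, and let $O=\bigcup_wG_w(U)$, over all nonempty words. The set $O$ is open, and every $G_w$ maps it into itself. Let $\mathcal N$ be the set of norms of its points.

If $\mathcal K\subset\mathcal N$ is compact, then by density the set $\{x\mid|x|\in\mathcal K\}$ is covered by finitely many sets $gO$, where $g$ is a product of the $A_v$. Spelling these rotations with $n$ retracted links, we find that
\begin{equation}\label{shell}
\{x\mid|x|\in\lambda^n\mathcal K\}\subset O\quad\text{for all large }n.
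\end{equation}
In particular $V:=\{\tau\in I_\lambda\mid\tau e\in O\}$ is nonempty, and Lemma \ref{line} applies to it.

We claim that $(0,1)\subset\mathcal N$. By \eqref{unique}, the only possible exceptions are the numbers $\lambda^kr_*$ with $k\ge1$, where $r_*=1/(1-\lambda^2)$. They can have a unique expansion only if $\lambda r_*<1$, that is, if $\lambda<1/\varphi$. Assume this, so that $2.23<r_*^2<\varphi^2$ and $r_*<1+\lambda$. It suffices to show that $r_*\in\mathcal N$.

If $\cos\omega\ge0$, consider $x(\tau)=e+\lambda\tau A_1e$. Its squared norm is $1$ at $\tau=0$, and at least $1+1.35^2>\varphi^2$ at $\tau=1/(1-\lambda)$.

If $\cos\omega<0$, choose $c\in\{1,2\}$ with $\cos c\omega\le-1/2$, and consider $x(\tau)=(1+\lambda)e+\lambda^3\tau A_1^ce$. Its norm exceeds $r_*$ at $\tau=0$. At $\tau=0.4\lambda^{-3}\in I_\lambda$ its squared norm is at most $\varphi^2-0.4\varphi+0.16<2.23$.

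In both cases $x(\tau)=G_w(\tau e)$ for a fixed word $w$, and $|x(\tau)|=r_*$ for some $\tau\in I_\lambda$. Suppose that this $\tau$ has a unique expansion. By \eqref{unique}, $\tau=\psi(\lambda)$ for a rational function $\psi$ with Taylor coefficients in $\{0,1\}$. Since $\lambda$ is transcendental and $\cos\omega$ is algebraic, the equality
$$|x(\psi(\lambda))|^2=(1-\lambda^2)^{-2}=1+2\lambda^2+\cdots$$
is then an identity in $\lambda$. In the first case, however, the lowest nonconstant term on the left has coefficient $2\cos\omega$ or $1$, and not $2$. In the second case that term is $2\lambda$. So $\tau$ has several expansions, $\tau\in V$ and $x(\tau)\in O$. This proves the claim.

By \eqref{shell} with $\mathcal K=[\lambda/2,1/2]$, there is $r>0$ with $\{x\mid\lambda r\le|x|\le r\}\subset O$. The rest of $\BB(r)$ is $G_{(0,0)}(\operatorname{int}\BB(r))$. Hence $U\cup\operatorname{int}\BB(r)$ is a covering set.
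\end{proof}

\subsection{Proof of Theorem \ref{rational} and Theorem \ref{main}}\label{sproofs}
The statements on zero volume follow from Lemma \ref{upper} and Proposition \ref{growth}.

Let $\omega=2\pi d/p$ be as in Theorem \ref{rational}, and let $\varphi<q<Q(p)$. Then $\lambda>(3+\sqrt5)^{-1/3}>0.575$. Discarding a set of $q$ of Hausdorff dimension zero, we may assume that $\lambda$ is typical and does not lie in the set $\mathcal E$ of Section \ref{sfacts}. By Remark \ref{resonant} and Propositions \ref{growth}, \ref{cover} and \ref{origin}, for an open and dense set of $\theta$ there is a covering set containing the origin. Lemma \ref{robust} now gives Theorem \ref{rational}.

Let $\mathcal O$ be the set of designs in $(\varphi,q_c)\times(0,\pi)^2$ having a covering set which contains the origin. By Lemma \ref{robust} it is open, its designs are locally controllable, and they satisfy Theorem \ref{main}(3). Let $q\in(\varphi,q_c)$ avoid the sets discarded above, for all the countably many angles $\omega$. For every large prime $p$ we have $q<Q(p)$, and the corresponding angles $2\pi d/p$ are dense in $(0,\pi)$. Hence the section of $\mathcal O$ at $q$ is dense. Such values of $q$ are dense in $(\varphi,q_c)$, so $\mathcal O$ is dense as well. \qed

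\section{Conclusions}

For the spatial two-hinge Fibonacci manipulator, the number of shapes is generically the only obstruction to local controllability, and the transition takes place at $q_c=(2\varphi^5)^{1/3}$. For admissible junctions, one angular parameter is enough to produce interior points up to the counting bound, for all scaling ratios outside a set of dimension zero. The Fibonacci sequence entered only through the limit of $f_{k+1}/f_k$. The possibility of retracting links was essential, and so was the non-commutativity of rotations, so the argument does not apply in the plane.

Genericity in the angles is meant in the topological sense. We do not prove local controllability for almost every pair of angles, or for a prescribed pair, and we do not treat $q=q_c$. The neighborhoods produced by the proof are very small, and the constant in the inverse kinematic algorithm is very large. Reducing it to a practical size remains open.

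\end{document}
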